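# Verifying the Convexity of Decision Regions with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric theories of optimal policies assume that action regions are regular, and convexity is the standard example. When the policy is a black box, this assumption can only be checked by querying it. We show that polynomially many queries suffice. For every log-concave state distribution on $\mathbb R^d$, a tester making $\mathrm{poly}(d/\varepsilon)$ membership queries distinguishes convex regions from regions that are $\varepsilon$-far from every convex set. The tester can be made non-adaptive. Alternatively, it can be made to reject only when it holds an explicit certificate of non-convexity. To our knowledge, the best previous bound for this convexity testing problem was $2^{\widetilde O(\sqrt d)\,\mathrm{poly}(1/\varepsilon)}$ for the Gaussian distribution. The proof rests on a local-to-global theorem with dimension-free constants, obtained by optimal transport: a function that is convex at short range outside a small set is convex at all ranges outside a set of controlled size.

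## 1. Introduction

A policy with finitely many actions divides the state space into action regions. Much of structural dynamic programming consists of proving that these regions have a simple shape. Pokou (2026) proposes to make these shapes the object of inference when an optimal policy is available only as a black box. That program has two premises. The first is that the regions are regular, for instance convex. The second is that queries near the decision boundary reveal the global geometry at a cost that escapes the curse of dimensionality.

A black box does not disclose its model, so the first premise must itself be checked through queries. The obvious method is to reconstruct the region and inspect the result. Here the second premise fails. Under the Gaussian distribution on $\mathbb R^d$, reconstructing a general convex region to a small constant error requires $2^{\Omega(\sqrt d)}$ queries (Klivans, O'Donnell and Servedio, 2008). Reconstruction has nevertheless remained the best known way to verify convexity, while the known lower bounds for verification are only polynomial (Chen et al., 2025).

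This paper closes that exponential gap. **Under any log-concave distribution, convexity can be tested with a number of queries polynomial in the dimension and in the inverse accuracy** (Theorem 6). This covers Gaussian distributions and the uniform distribution on a box, a simplex or any other convex body. The region under examination may be an arbitrary Borel set.

The tester represents the boundary by a radial function, smooths that function, and looks for negative curvature at random states. The difficulty is to show that this is enough. In high dimension, a segment between two typical states can pass through very atypical ones. All failures of curvature might therefore lie in a set that random sampling never reaches.

We rule this out by choosing the segments carefully. Pairs of states that violate convexity are matched by an optimal transport plan. Convexity at a slightly smaller scale prevents the matched segments from focusing, so their intermediate points occupy at least as much mass as the matching itself. It follows that the range of convexity can be extended by a constant factor while the exceptional set at most triples. Logarithmically many such steps reach the diameter of the state space.

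Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the local-to-global theorem. Section 5 applies it to decision boundaries, and Section 6 constructs the testers. Section 7 describes the limits of the result.

## 2. Related Literature and Mathematical Positioning

### 2.1 Convex Action Regions

Sufficient conditions for convex action regions are classical in partially observed control (Lovejoy, 1987). Pokou (2026) derives convexity from an assumption on pairwise dominance regions and uses it to bound the complexity of a policy. That paper lists the relation between geometric regularity and sample complexity among its open directions. We assume nothing about the underlying decision process. We also examine one region at a time, so its boundary may be curved.

### 2.2 Reconstruction and Verification of Convex Sets

In the plane, convexity testing is well understood (Berman, Murzabulatov and Raskhodnikova, 2019). Rademacher and Vempala (2004) began the high-dimensional study, in a model that measures distance relative to the volume of the unknown set. They gave an exponential tester and showed that the natural test along random segments can fail. Blais and Bommireddi (2020) found further obstructions to natural testers.

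For the Gaussian distribution, the learning algorithm of Klivans et al. (2008) leads to a tester with $2^{\widetilde O(\sqrt d)\,\mathrm{poly}(1/\varepsilon)}$ queries. Testers that see only random labelled samples need $2^{\Omega(\sqrt d)}$ of them, and $2^{\Omega(d)}$ if they must always accept convex sets (Chen, Freilich, Servedio and Sun, 2017). The tester of Harms and Yoshida (2022) for product distributions is exponential in $d$.

Chen, De, Nadimpalli, Servedio and Waingarten (2025) proved the first lower bounds for Gaussian testers that choose their queries. For suitable constant accuracies:

- testers that always accept convex sets need $d^{\Omega(1)}$ queries;
- non-adaptive testers need $d^{1/4-c}$ queries, for any fixed $c>0$;
- non-adaptive tolerant testers, which must also accept sets within a fixed distance of convexity, need $2^{\Omega(d^{1/4})}$ queries.

Our upper bounds match the first two up to the value of the exponent.

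### 2.3 Origins of the Method

Controlling the distance to a property through an extremal matching of violated pairs comes from monotonicity testing (Fischer et al., 2002; Chakrabarty and Seshadhri, 2013). Ferreira Pinto (2024) used optimal transport for a continuous form of that problem.

Our Jacobian estimate adapts the displacement convexity argument of McCann (1997), in the form used for non-quadratic costs (Gangbo and McCann, 1996; Ambrosio, Gigli and Savaré, 2008). Transporting only part of the mass follows Caffarelli and McCann (2010). Obtaining derivatives from a membership oracle by smoothing a boundary function appears in Lee, Sidford and Vempala (2018).

The new step is Lemma 2. There the function under test supplies the transport cost, and an induction on scale substitutes for the global convexity that transport arguments normally assume.

## 3. Action Regions under Black-Box Access

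### 3.1 The Query Model

Let $\mathcal S\subseteq\mathbb R^d$ be a convex Borel state space, $\mathcal A$ a finite action set, and $\pi^*:\mathcal S\to\mathcal A$ a Borel policy. Fix an action $a$ and write
$$\mathcal R=\{x\in\mathcal S:\pi^*(x)=a\}.$$
A *query* at $x\in\mathbb R^d$ reveals whether $x\in\mathcal R$. It costs one call to the policy, or none if $x\notin\mathcal S$.

**Assumption 1 (Log-Concave State Distribution).** The state distribution $\mu$ can be sampled. It has a log-concave density $f$, mean zero and identity covariance.

The normalization is an affine change of coordinates, which preserves convexity.

**Definition 1 (Distance to Convexity).** The region $\mathcal R$ is *$\varepsilon$-far from convex* if $\mu(\mathcal R\,\triangle\, C)>\varepsilon$ for every convex set $C$, including the empty set.

**Definition 2 (Convexity Tester).** A *tester* accepts each convex region with probability at least $2/3$ and rejects each $\varepsilon$-far region with probability at least $2/3$. It is *one-sided* if it always accepts convex regions. It is *non-adaptive* if it chooses all queries before seeing any answer.

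Fix $\varepsilon\in(0,1)$ and put $N=\lceil C_0d/\varepsilon\rceil$, where $C_0\ge100$ is a sufficiently large absolute constant. Write $\mathbb B(x,t)$ for the closed Euclidean ball. Set
$$K=\mathbb B(0,N),\qquad r=N^{-3}.$$
Markov's inequality gives $\mu(K^c)\le d/N^2\le\varepsilon/100$.

### 3.2 Boundary Layers

We use three standard facts.

- **(F1)** For convex $U,V$ and $0<\alpha<1$, we have $\mu((1-\alpha)U+\alpha V)\ge\mu(U)^{1-\alpha}\mu(V)^\alpha$ (Prékopa, 1971).
- **(F2)** A slab of width $w$ has $\mu$-measure at most $w$, because one-dimensional marginals of $\mu$ have density at most $1$ (Lovász and Vempala, 2007).
- **(F3)** A bounded convex set of width at least $w$ in every direction contains an open ball of radius $w/(2d)$. This follows from John's theorem (John, 1948).

For a convex set $C$, let $C^-=\{x:\mathbb B(x,r)\subseteq C\}$.

**Lemma 1 (Thin Boundary Layers).** *Every convex $C\subseteq K$ satisfies $\mu(C\setminus C^-)\le\varepsilon/10$.*

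*Proof.* We may assume $\mu(C)>\varepsilon/10$. Let $\beta=\varepsilon/(20\operatorname{vol}K)$. The convex set $C\cap\{f\ge\beta\}$ has measure greater than $\varepsilon/20$. By (F2) and (F3), it contains a ball $\mathbb B(y,2/N)$. The ball $V=\mathbb B(y,1/N)$ therefore satisfies
$$\mu(V)\ge(\varepsilon/20)N^{-2d}\ge N^{-3d}.$$
With $\alpha=N^{-2}$, convexity gives $(1-\alpha)C+\alpha V\subseteq C^-$. By (F1),
$$\mu(C^-)\ge\mu(C)N^{-3d\alpha}\ge\mu(C)-3dN^{-2}\ln N\ge\mu(C)-\varepsilon/10.\qquad\blacksquare$$

## 4. From Local to Global Convexity

In this section only, $K$ is any compact convex set of diameter at most $D$, and $\mu$ is any finite measure on $K$ with a log-concave density $f$. Fix a function $F\in C^3(\mathbb R^d)$.

### 4.1 Convexity at a Given Scale

**Definition 3 (Tangent Gap and Consistent Sets).** The *tangent gap* of $F$ is
$$B(x,y)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle.$$
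A compact set $A\subseteq K$ is *$s$-consistent* if $B(x,y)\ge0$ for all $x,y\in A$ with $|x-y|\le s$.

If $A$ is nonempty and $D$-consistent, then $F$ agrees on $A$ with the convex function
$$\psi(y)=\max_{x\in A}\big[F(x)+\langle\nabla F(x),y-x\rangle\big].\tag{1}$$

Expanding the definition gives three identities:
$$B(x,x')+B(x',x)=\langle\nabla F(x)-\nabla F(x'),x-x'\rangle,\tag{2}$$
$$B(x,y)+B(x',y')-B(x,y')-B(x',y)=-\langle\nabla F(x)-\nabla F(x'),y-y'\rangle,\tag{3}$$
$$B(x,y)=3B(x,z)+2B(z,x)+B(z,y)\quad\text{for }z=\tfrac23x+\tfrac13y.\tag{4}$$

### 4.2 Classical Tools

**Kantorovich duality** (Santambrogio, 2015, Chapter 1). Let $c$ be continuous on $A\times A$, with $A$ compact. Suppose a finite measure $\nu$ minimizes $\int c\,d\nu$ among measures with the same marginals. Then there are continuous $\varphi,\chi$ on $A$ with $\varphi(x)+\chi(y)\le c(x,y)$, and equality holds on the support of $\nu$.

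**Alexandrov's theorem** (Villani, 2009, Theorem 14.25). Let $\varphi$ be locally semiconcave on $\mathbb R^d$. At almost every $x$, it has a second-order Taylor expansion with a symmetric matrix $\nabla^2\varphi(x)$. At such a point,
$$\nabla\varphi(x')=\nabla\varphi(x)+\nabla^2\varphi(x)(x'-x)+o(|x'-x|)$$
as $x'\to x$ through points where $\varphi$ is differentiable.

**Area formula** (Federer, 1969, §§3.1.8 and 3.2.5). Let $E$ be Borel, and let $T:E\to\mathbb R^d$ be differentiable relative to $E$ at each point of $E$. For every Borel $E'\subseteq E$,
$$\int_{T(E')}f\le\int_{E'}f(T(x))\,|\det DT(x)|\,dx,$$
with equality when $T$ is injective.

### 4.3 Extending the Scale

**Lemma 2 (Scale Extension).** *If $A$ is $s$-consistent, there is a $3^{1/3}s$-consistent set $A'\subseteq A$ with*
$$\mu(K\setminus A')\le3\,\mu(K\setminus A).$$

*Proof.* Assume $A\neq\varnothing$ and fix $\lambda>0$. Let
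$$h(v)=h_0\,\big(|v|^2-(1.45s)^2\big)_+^3,$$
where $h_0>0$ is so large that $h(v)\ge\max_{A\times A}|B|$ whenever $|v|\ge1.5s$. The function $h$ is nonnegative, convex and $C^2$. Define the cost
$$c(x,y)=B(x,y)+\tfrac\lambda2|y-x|^2+h(y-x).$$

Consider the nonnegative measures on $A\times A$ whose two marginals are both at most $\mu|_A$. They form a weakly compact set, so one of them, $\nu$, minimizes $\int c\,d\nu$. Restricting $\nu$ to $\{c<0\}$ preserves feasibility and optimality. We may therefore assume that $\nu$ is concentrated on
$$\Sigma=\operatorname{supp}\nu\cap\{c<0\}.$$
Write $\nu_1,\nu_2$ for its marginals and $|\nu|$ for its total mass. The first four steps prove
$$|\nu|\le\mu(K\setminus A).\tag{5}$$
For this purpose we may assume $\nu\ne0$.

*Step 1: intermediate points lie outside $A$.* Let $(x,y)\in\Sigma$. Then $B(x,y)<0$ and $|y-x|<1.5s$. The point $z=\frac23x+\frac13y$ belongs to $K$ and satisfies $|z-x|\le s/2$ and $|y-z|\le s$. If $z$ were in $A$, every term on the right of (4) would be nonnegative. Hence $z\in K\setminus A$.

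*Step 2: distinct pairs have distinct intermediate points.* The measure $\nu$ is optimal among measures with its own marginals. Take potentials $\varphi,\chi$ from Kantorovich duality, and replace $\varphi$ by
$$\varphi(x)=\min_{y\in A}\,[c(x,y)-\chi(y)],\qquad x\in\mathbb R^d.$$
Then $\varphi(x)+\chi(y)\le c(x,y)$ on $\mathbb R^d\times A$, with equality on $\Sigma$. In particular, any $(x,y),(x',y')\in\Sigma$ satisfy
$$c(x,y)+c(x',y')-c(x,y')-c(x',y)\le0.\tag{6}$$

Suppose these two pairs have the same intermediate point. Then $y-y'=-2(x-x')$, and $|x-x'|\le s$ by Step 1. With $v=y-x$ and $v'=y'-x'$, we also have
$$y'-x=\tfrac13v+\tfrac23v',\qquad y-x'=\tfrac23v+\tfrac13v'.$$
Convexity of $h$ shows that its contribution to the left side of (6) is nonnegative. By (2) and (3), the remaining terms contribute
$$2\big(B(x,x')+B(x',x)\big)+2\lambda|x-x'|^2.$$
Since $A$ is $s$-consistent, this is at least $2\lambda|x-x'|^2$. Thus (6) forces $x=x'$, and then $y=y'$.

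*Step 3: the plan is a map whose derivative has nonnegative eigenvalues.* At each Lebesgue density point $x$ of $A$, we have $\nabla^2F(x)\succeq0$. Otherwise $B(x,\cdot)$ would be negative on a small open cone with vertex $x$, and that cone would meet $A$.

The functions $c(\cdot,y)$, for $y\in A$, have locally uniformly bounded second derivatives. Hence $\varphi$ is locally semiconcave. Since $\nu_1$ is absolutely continuous, it is concentrated on a Borel set $E$ such that each $x\in E$ has the following properties:

- there is a $y$ with $(x,y)\in\Sigma$;
- $\nabla^2F(x)\succeq0$;
- the conclusion of Alexandrov's theorem holds for $\varphi$ at $x$.

Let $x\in E$ and $(x,y)\in\Sigma$. The function $c(\cdot,y)-\varphi$ has a minimum at $x$, so
$$\nabla\varphi(x)=\nabla_xc(x,y)=-\big(\nabla^2F(x)+\lambda I\big)(y-x)-\nabla h(y-x),\tag{7}$$
$$Q:=\nabla^2_{xx}c(x,y)-\nabla^2\varphi(x)\succeq0.$$
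The negative of the right side of (7), viewed as a function of $y$, is the gradient of a strongly convex function. Its derivative is
$$P:=\nabla^2F(x)+\lambda I+\nabla^2h(y-x)\succ0.$$
Thus (7) determines $y=T(x)$ uniquely. By the implicit function theorem, $T(x)$ is a $C^1$ function of $(x,\nabla\varphi(x))$.

It follows that $T$ is differentiable relative to $E$. Differentiating (7) gives $DT=P^{-1}Q$. This matrix is similar to $P^{-1/2}QP^{-1/2}$, so its eigenvalues $\theta_1,\dots,\theta_d$ are real and nonnegative.

*Step 4: intermediate points carry enough mass.* Let $p$ be the density of $\nu_1$, so that $p\le f$ almost everywhere. The plan $\nu$ is concentrated on the graph of $T$. For each Borel $E'\subseteq E$, we therefore have
$$\int_{E'}p\le\nu_2(T(E'))\le\mu(T(E'))\le\int_{E'}f(T(x))\det DT(x)\,dx.$$
Hence $p\le(f\circ T)\det DT$ almost everywhere on $E$.

Put $Z(x)=\frac23x+\frac13T(x)$. The weighted arithmetic–geometric mean inequality gives
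$$\det DZ=\prod_i\Big(\tfrac23+\tfrac13\theta_i\Big)\ge(\det DT)^{1/3}.$$
Together with log-concavity of $f$, this yields
$$f(Z(x))\det DZ(x)\ge f(x)^{2/3}\big(f(T(x))\det DT(x)\big)^{1/3}\ge p(x)$$
for almost every $x\in E$. By Step 1, $Z(E)\subseteq K\setminus A$. By Step 2, $Z$ is injective. The area formula now gives
$$\mu(K\setminus A)\ge\int_Ef(Z(x))\det DZ(x)\,dx\ge\int_Ep=|\nu|,$$
which is (5).

*Step 5: the unmatched mass is consistent.* Let
$$A_\lambda=\operatorname{supp}(\mu|_A-\nu_1)\cap\operatorname{supp}(\mu|_A-\nu_2).$$
Outside the $i$th support, $\mu|_A$ coincides with $\nu_i$. Hence $\mu(A\setminus A_\lambda)\le2|\nu|$, and (5) gives
$$\mu(K\setminus A_\lambda)\le3\,\mu(K\setminus A).$$

Suppose $c(x,y)<0$ for some $x,y\in A_\lambda$. Then $c<0$ on a product $U\times V$ of neighborhoods of $x$ and $y$. Adding a small multiple of $(\mu|_A-\nu_1)|_U\otimes(\mu|_A-\nu_2)|_V$ to $\nu$ would preserve feasibility and lower the cost. So $c\ge0$ on $A_\lambda\times A_\lambda$. In particular,
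$$B(x,y)\ge-\tfrac\lambda2D^2\quad\text{for }x,y\in A_\lambda\text{ with }|x-y|\le1.45s.\tag{8}$$

If some $A_\lambda$ is empty, take $A'=\varnothing$. Otherwise choose $\lambda_k\to0$ such that $A_{\lambda_k}$ converges in Hausdorff distance to a compact set $A'\subseteq A$. Each neighborhood of $A'$ eventually contains $A_{\lambda_k}$, so $\mu(A')\ge\limsup_k\mu(A_{\lambda_k})$. Since $3^{1/3}<1.45$, passing to the limit in (8) shows that $A'$ is $3^{1/3}s$-consistent. $\blacksquare$

### 4.4 The Local-to-Global Theorem

**Theorem 3 (Local-to-Global Convexity).** *Let $0<\rho\le D$. Every $\rho$-consistent set $A$ contains a $D$-consistent set $A^*$ with*
$$\mu(K\setminus A^*)\le3\,(D/\rho)^3\,\mu(K\setminus A).$$
*In particular, $F$ agrees on $A^*$ with a convex function.*

*Proof.* Apply Lemma 2 successively $k=\lceil3\log_3(D/\rho)\rceil$ times. The scale becomes $3^{k/3}\rho\ge D$. The exceptional mass grows by a factor of at most $3^k\le3(D/\rho)^3$. $\blacksquare$

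### 4.5 Discussion

Neither the dimension nor any bound on the derivatives of $F$ appears in Theorem 3.

Some polynomial loss is necessary. Take Lebesgue measure on $[-1,1]$ and a smooth $F$ equal to $-|x|$ outside $(-\rho,\rho)$. The complement of that interval is $\rho$-consistent, but each of its $D$-consistent subsets lies on one side of the origin. The loss is therefore at least of order $D/\rho$. Giving the middle interval mass zero shows that log-concavity cannot simply be dropped.

## 5. Observable Geometry of a Decision Boundary

We return to the setting of Section 3 and fix
$$\kappa=N^{-5},\quad\eta=N^{-7},\quad\sigma=N^{-10},\quad\rho=N^{-43},\quad\tau=N^{-103}.$$
Below, $\xi$ is a standard Gaussian vector in $\mathbb R^d$, and $\|\cdot\|_k$ is the $L^k$ norm with respect to $\xi$.

### 5.1 Radial Representation

**Definition 4 (Observed Gauge).** Fix a center $q\in K$. For a unit vector $u$, let
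$$\ell(u)=\max\Big(\{r\}\cup\{j\tau:\ j\in\mathbb N,\ j\tau\le2N,\ q+j\tau u\in\mathcal R\cap K\}\Big).$$
The *observed gauge* $g$ and its smoothing $G$ are given by
$$g(q+tu)=t/\ell(u)\quad(t\ge0),\qquad G(x)=\mathbb E\,g(x+\sigma\xi).$$

One value of $g$ costs $O(N^{104})$ non-adaptive queries. For every region $\mathcal R$, the function $g$ is Borel, positively homogeneous about $q$, and satisfies $0\le g(x)\le N^3|x-q|$. Consequently $G$ is smooth, and
$$\|g(x+\sigma\xi)\|_4\le3N^4\quad\text{whenever }\operatorname{dist}(x,K)\le1.\tag{9}$$

For a unit vector $w$, differentiating the Gaussian kernel gives
$$\partial_w^kG(x)=\sigma^{-k}\,\mathbb E\big[g(x+\sigma\xi)\,\mathrm{He}_k(\langle w,\xi\rangle)\big],\tag{10}$$
where the Hermite polynomial $\mathrm{He}_k$ has Gaussian $L^2$ norm $\sqrt{k!}$. In particular,
$$\nabla^2G(x)=\sigma^{-2}\,\mathbb E\big[g(x+\sigma\xi)(\xi\xi^\top-I)\big].$$
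By (9) and (10),
$$|\partial_w^3G(x)|\le N^{35}\quad\text{whenever }\operatorname{dist}(x,K)\le1.\tag{11}$$

Homogeneity gives $\mathbb E\,g\big(q+t(x-q)+t\sigma\xi\big)=tG(x)$ for $t>0$. Differentiating the Gaussian kernel at $t=1$ yields
$$G(x)+\langle\nabla G(x),q-x\rangle=\mathbb E\big[g(x+\sigma\xi)(|\xi|^2-d)\big].\tag{12}$$

### 5.2 Local Defects

**Definition 5 (Defective State).** A state $x\in K$ is *defective* if at least one of the following holds.

- **(D1) Label defect.** Either $x\in\mathcal R$ and $g(x)>1+\kappa$, or $x\notin\mathcal R$ and $g(x)<1-\kappa$.
- **(D2) Continuity defect.** $\|g(x+\sigma\xi)-g(x)\|_2>2\kappa$.
- **(D3) Curvature defect.** The least eigenvalue of $\nabla^2G(x)$ is less than $-\eta$.

**Theorem 4 (Abundance of Local Defects).** *If $\mathcal R$ is $\varepsilon$-far from convex, then for every center $q\in K$, the defective states have measure greater than $N^{-134}$.*

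*Proof.* Suppose not. Choose a compact set $A\subseteq K$ of non-defective states with $\mu(K\setminus A)\le2N^{-134}$. Put $F(x)=G(x)+\eta|x|^2$.

For $x\in A$ and $|y-x|\le\rho$, Taylor's theorem, (11) and the absence of (D3) give
$$B(x,y)\ge\tfrac\eta2|y-x|^2-\tfrac16N^{35}|y-x|^3\ge0.$$
So $A$ is $\rho$-consistent. Apply Theorem 3 to $\mu|_K$ with $D=2N$. It gives a $D$-consistent set $A^*\subseteq A$ with
$$\mu(K\setminus A^*)\le3(2N^{44})^3\cdot2N^{-134}=48N^{-2}\le\varepsilon/10.$$
In particular, $A^*$ is nonempty. Let $\psi$ be the convex function (1) built from $A^*$.

The absence of (D2) gives $|G-g|\le2\kappa$ on $A^*$. Also $\eta|x|^2\le\kappa$ on $K$. Therefore
$$|\psi-g|\le3\kappa\quad\text{on }A^*.\tag{13}$$

The variable $|\xi|^2-d$ has mean zero and variance $2d$. For $x\in A^*$, the right side of (12) is thus at most $2\kappa\sqrt{2d}$. Every tangent plane of $\eta|x|^2$ has value at most $\eta|q|^2\le\kappa$ at $q$. Hence
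$$\psi(q)\le2\kappa\sqrt{2d}+\kappa\le\tfrac12.\tag{14}$$

Consider the convex set $C=\{y\in K:\psi(y)\le1+4\kappa\}$. By (13) and the absence of (D1), we have $A^*\cap\mathcal R\subseteq C$.

Conversely, let $y\in A^*\cap C^-$ and put $t=r/(2N)$. The point $y'=y+t(y-q)$ lies in $C$, and $y=(y'+tq)/(1+t)$. Convexity and (14) give
$$\psi(y)\le\frac{1+4\kappa+t/2}{1+t}\le1+4\kappa-\frac t4<1-4\kappa.$$
By (13), $g(y)<1-\kappa$. The absence of (D1) then implies $y\in\mathcal R$.

We have shown that
$$\mathcal R\,\triangle\,C\subseteq K^c\cup(K\setminus A^*)\cup(C\setminus C^-).$$
By Lemma 1, this set has measure at most $\varepsilon/100+\varepsilon/10+\varepsilon/10<\varepsilon$, a contradiction. $\blacksquare$

### 5.3 Discussion

Theorem 4 assumes neither smoothness nor star-shapedness of the region, and it holds for any center. A well-chosen center is needed only to avoid false alarms on convex regions.

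## 6. Verifying Policy Geometry

### 6.1 Inspection from a Center

Put $M=N^{135}$ and $m=N^{210}$. The following procedure has a *static* variant and a *confirming* variant.

**Inspection from $q\in K$.** Draw $M$ states from $\mu$ and discard those outside $K$. For each remaining state $x$, draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m,\xi'_1,\dots,\xi'_m$, and form
$$\widehat H=\frac1{m\sigma^2}\sum_{j=1}^mg(x+\sigma\xi_j)\,(\xi_j\xi_j^\top-I).$$
If any Gaussian vector has norm greater than $N$, stop without an alarm. Otherwise raise an alarm if one of the following holds at some sampled $x$.

1. The state $x$ has defect (D1).
2. For some $j$, $|g(x+\sigma\xi_j)-g(x)|>\kappa$.
3. *Static variant:* the least eigenvalue of $\widehat H$ is less than $-\eta/2$.

   *Confirming variant:* let $w$ be a unit eigenvector for the least eigenvalue of $\widehat H$. For some $y=x+\sigma\xi_j'$,
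$$g(y+\rho w)+g(y-\rho w)-2g(y)<-\eta\rho^2/4.$$

Either variant makes $O(MmN^{104})=O(N^{449})$ queries. The static variant is non-adaptive. The confirming variant uses two rounds.

**Proposition 5 (Inspection Guarantees).**

*(a) Suppose $\mathcal R$ is convex and $\mathbb B(q,r)\subseteq\mathcal R\cap K$. Then the confirming variant never raises an alarm, and the static variant raises one with probability at most $N^{-2}$.*

*(b) Suppose $\mathcal R$ is $\varepsilon$-far from convex. Then for every $q\in K$, each variant raises an alarm with probability at least $1-N^{-2}$.*

*Proof.* The Frobenius norm of $\xi\xi^\top-I$ has $L^4$ norm at most $5d\le N$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\|\widehat H-\nabla^2G(x)\|_{\mathrm F}^2\le9N^{50}/m.$$
Thus for each $x\in K$,
$$\mathbb P\big(\|\widehat H-\nabla^2G(x)\|_{\mathrm{op}}>\eta/8\big)\le N^{-144}.\tag{15}$$

*(a)* Let $g^*$ be the Minkowski gauge of $\mathcal R\cap K$ about $q$. It is convex and $(1/r)$-Lipschitz. The true radial length in direction $u$ lies between $\ell(u)$ and $\ell(u)+\tau$, and $\ell(u)\ge r$. Hence
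$$0\le g(x)-g^*(x)\le\tau r^{-2}|x-q|=N^{-97}|x-q|.\tag{16}$$
When all Gaussian vectors have norm at most $N$, every evaluation point lies within $3N$ of $q$. At these points, the error in (16) is at most $N^{-95}$.

Condition 1 cannot hold, because $g^*\le1$ on $\mathcal R\cap K$ and $g^*\ge1$ outside it. Condition 2 cannot hold, because the difference there is at most $\sigma N/r+N^{-95}\le\kappa$. In the confirming form of condition 3, convexity of $g^*$ bounds the second difference below by $-2N^{-95}$. This exceeds $-\eta\rho^2/4=-N^{-93}/4$, so the confirming variant never raises an alarm.

For the static variant, note that the Gaussian smoothing of $g^*$ is convex. Applying (10) to $g-g^*$ and using (16) gives
$$\nabla^2G(x)\succeq-3\sqrt2\,N^{-76}I\succeq-(\eta/8)I\quad\text{on }K.$$
By (15), an alarm has probability at most $MN^{-144}\le N^{-2}$.

*(b)* We have $\mathbb P(|\xi|>N)\le2^{d/2}e^{-N^2/4}$. The procedure therefore stops because of a long Gaussian vector with probability at most $N^{-9}$. By Theorem 4, it samples no defective state with probability at most $e^{-N}$. Condition on the sampled states and fix a defective one, $x$. We bound the probability that none of conditions 1–3 holds at $x$.

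If $x$ has defect (D1), then condition 1 holds.

Suppose $x$ has defect (D2), and put $\Delta=g(x+\sigma\xi)-g(x)$. Then $\|\Delta\|_4\le6N^4$, and
$$3\kappa^2\le\mathbb E\big[\Delta^2\mathbf 1_{|\Delta|>\kappa}\big]\le\|\Delta\|_4^2\,\mathbb P(|\Delta|>\kappa)^{1/2}.$$
So each of the $m$ independent trials in condition 2 succeeds with probability at least $N^{-38}$.

Suppose $x$ has defect (D3). By (15), except with probability $N^{-144}$, we have $\|\widehat H-\nabla^2G(x)\|_{\mathrm{op}}\le\eta/8$. The least eigenvalue of $\widehat H$ is then below $-7\eta/8$, so the static form of condition 3 holds. Moreover, $w^\top\nabla^2G(x)w\le-3\eta/4$.

For the confirming form, condition on such a $w$. Let $Y$ be the second difference in one trial, and put $\delta=\eta\rho^2/4$. By (11),
$$\mathbb EY=G(x+\rho w)+G(x-\rho w)-2G(x)\le-\tfrac34\eta\rho^2+\tfrac13N^{35}\rho^3\le-2\delta.$$
By (9), $\|Y\|_2\le12N^4$. Since
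$$\mathbb EY\ge-\delta-\|Y\|_2\,\mathbb P(Y<-\delta)^{1/2},$$
each trial succeeds with probability at least $\delta^2/(144N^8)\ge N^{-196}$.

In every case, the probability of no alarm is at most
$$N^{-9}+e^{-N}+N^{-144}+\exp(-mN^{-196})\le N^{-2}.\qquad\blacksquare$$

### 6.2 The Verification Theorem

**Theorem 6 (Polynomial Verification of Convexity).** *Let $\mu$ satisfy Assumption 1 and let $0<\varepsilon<1$. Convexity of a Borel region in $\mathbb R^d$ admits each of the following testers, with $(d/\varepsilon)^{O(1)}$ queries and absolute implied constants.*

*(i) A non-adaptive tester.*

*(ii) A one-sided tester that uses three rounds of queries. Whenever it rejects, it outputs a state outside $\mathcal R$ that lies in the convex hull of at most $d+1$ states in $\mathcal R$.*

*Proof. (i)* Draw $q_1,\dots,q_N$ from $\mu$ and query them. Run the static inspection from each $q_i$ that lies in $K$. Accept if at most $3\varepsilon N/4$ of the $q_i$ lie in $\mathcal R$, or if some inspection raises no alarm. Otherwise reject. There are $O(N^{450})$ queries, and none depends on an answer.

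Suppose $\mathcal R$ is convex. If $\mu(\mathcal R)\le\varepsilon/2$, Chebyshev's inequality bounds the probability of rejection by $8/(\varepsilon N)\le0.08$. If $\mu(\mathcal R)>\varepsilon/2$, Lemma 1 gives $\mu((\mathcal R\cap K)^-)\ge\varepsilon/4$. Some $q_i$ lies in that set except with probability $e^{-\varepsilon N/4}\le e^{-25}$. By Proposition 5(a), its inspection raises an alarm with probability at most $N^{-2}$.

Suppose $\mathcal R$ is $\varepsilon$-far from convex. Then $\mu(\mathcal R)>\varepsilon$. Chebyshev's inequality and Proposition 5(b) bound the probability of acceptance by
$$16/(\varepsilon N)+N\cdot N^{-2}<1/3.$$

*(ii)* Draw $N^2$ states from $\mu$ and query them. Let $W$ be the convex hull of those in $\mathcal R\cap K$. By linear programming, look for a point $q$ with
$$q\pm\sqrt d\,r\,e_i\in W\qquad(i=1,\dots,d).$$
If there is none, accept. Otherwise $\mathbb B(q,r)\subseteq W$. Run the confirming inspection from $q$, and reject exactly when it raises an alarm.

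If $\mathcal R$ is convex, then $W\subseteq\mathcal R\cap K$. By Proposition 5(a), the tester always accepts.

Suppose $\mathcal R$ is $\varepsilon$-far from convex. Consider the sets obtained by removing a slab of width $\varepsilon/2$ from $\mathcal R\cap K$. By (F2), each has measure at least $\varepsilon/4$. They form a family of VC dimension $O(d)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), a sample of size $O((d/\varepsilon)\log(2d/\varepsilon))\le N^2$ meets all of them with probability at least $0.9$.

On that event, $W$ has width at least $\varepsilon/2$ in every direction. By (F3), it contains an open ball of radius $\varepsilon/(4d)>\sqrt d\,r$, so a center is found. By Proposition 5(b), the tester rejects with probability at least $0.9-N^{-2}>2/3$.

Finally, suppose the tester rejects. Let $C$ be the convex hull of all queried states in $\mathcal R$. If no queried state outside $\mathcal R$ lay in $C$, the same random choices would lead to rejection of the convex set $C$. This is impossible. Hence such a state exists, and Carathéodory's theorem expresses it through at most $d+1$ queried states in $\mathcal R$. $\blacksquare$

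**Corollary 7 (Verification of a Policy).** *With $|\mathcal A|\,(d/\varepsilon)^{O(1)}$ policy calls, one can always accept a policy whose action regions are all convex, and with probability at least $2/3$ produce a certificate of non-convexity when some action region is $\varepsilon$-far from convex.*

*Proof.* Apply Theorem 6(ii) to each action. $\blacksquare$

### 6.3 Discussion

The argument follows the chain
$$\text{distance from convexity}\ \Longrightarrow\ \text{many local defects}\ \Longrightarrow\ \text{a certificate found by sampling}.$$

For the Gaussian distribution and a sufficiently small constant $\varepsilon$, Theorem 6 and the results recalled in Section 2 give the following picture.

| Task | Number of labels |
|---|---|
| Reconstruct a convex region, with chosen queries | $2^{\widetilde\Theta(\sqrt d)}$ |
| Test convexity from random samples | $2^{\widetilde\Theta(\sqrt d)}$ |
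| Test convexity with non-adaptive queries | $d^{\Theta(1)}$ |
| Test convexity with one-sided error and adaptive queries | $d^{\Theta(1)}$ |

The upper bounds in the last two rows are the contribution of this paper.

## 7. Conclusion

Convexity of an action region can be verified from black-box access with polynomially many queries, although reconstructing that region can require exponentially many in $\sqrt d$. The reason is Theorem 3: under a log-concave measure, a global failure of convexity leaves local failures on a set of inverse-polynomial measure.

The result has three limits. First, the proof gives $O((d/\varepsilon)^{450})$ queries, with parameters chosen to keep the argument short. It establishes polynomial complexity, but not a practical procedure or the optimal exponent. Second, the testers are not tolerant of a constant distance from convexity, and for non-adaptive testers the lower bound of Chen et al. (2025) shows that this cannot be repaired at polynomial cost. Third, the proof needs a log-concave reference measure, so it does not settle the relative-volume model of Rademacher and Vempala (2004).
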